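# A Short Proof That Bayesian Learning Converges Exponentially to Regular Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of Jordan's exponential convergence theorem for Bayesian learning in finite normal form games. The theorem assumes that the players' payoff functions are drawn independently from the unit ball, with densities bounded above and away from zero. It states that if a subsequence of expectations converges to a regular Nash equilibrium of the true game, then the error decreases exponentially in the index of that subsequence. The proof consists of one volume estimate and one telescoping sum.

## 1. Introduction

This paper returns to the Bayesian learning processes of Jordan (1991). A finite game is played repeatedly by players who know only their own payoffs. In every period they choose best replies to their current expectations, observe the strategies chosen, and update a common prior by Bayes' rule. Jordan showed that, when payoffs are independent across players, expectations almost surely approach the set of Nash equilibria of the true game. In a sequel (Jordan (1990, Theorem 3.6), published as Jordan (1992)) he obtained a rate. If the prior densities are bounded above and away from zero, any subsequence of expectations that converges to a regular Nash equilibrium does so exponentially in its own index.

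Our purpose is to prove that theorem, with the same hypotheses, by a simpler argument. The only earlier proof we know is Jordan's, and our comparisons refer to its 1990 version. It rests on eight lemmas. It studies the limiting directions from which expectations approach equilibrium, establishes an approximate monotonicity property, and extracts a further subsequence in order to reach a contradiction. Expectations that hit their limit exactly require an additional argument.

None of these steps is needed here. Consider the largest regret that the strategies just played could cause in any game consistent with earlier play. A single volume inequality, which covers used and unused strategies alike, shows that this regret bounds the distance to equilibrium up to a constant. We then sort the periods into finitely many classes according to the payoff differences that attain the largest regret. Within each class the regrets telescope. Hence the sum of all remaining regrets is at most a constant times the current one, which gives exponential decay.

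Several ingredients come from earlier work. The convex sets of consistent payoffs, the largest regret, its comparison with volume, and its use with regularity to bound the error are all due to Jordan (1990). He also uses a finite covering, but of directions of approach rather than of payoff differences. Telescoping over directions resembles the method used to bound the length of self-contracted curves by Manselli and Pucci (1991) and Daniilidis et al. (2015), and especially its finite version in Daniilidis, Deville and Durand-Cartagena (2018). Deducing a geometric rate from a bound on tail sums is a standard device in optimization; see Attouch and Bolte (2009). Gollapudi et al. (2021) and Alanqary et al. (2026) also bound sums of regrets by shrinking convex sets of payoffs, although in their models an algorithm chooses the queries. What we add is Lemma A.2 and the reduction of the theorem to it. No result from these papers is assumed.

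Section 2 defines regularity. Section 3 describes the learning process and proves the theorem, using two elementary lemmas that are proved in the Appendix.

## 2. Regular Nash Equilibrium

**2.1 Definitions:** Players $p=1,\dots,n$ have finite strategy sets $S_p$, and $S=\prod_p S_p$. We take the $S_p$ to be disjoint, so that a strategy identifies its player. A *game* is a point $\pi=(\pi_p)_p$ of $G=B^n$, where $B$ is the Euclidean unit ball of $\mathbb R^S$. Thus $G\subset\mathbb R^d$ with $d=n\,\#S$. We write $\|\cdot\|$ for the $\ell^1$ norm and $\|\cdot\|_\infty$ for the maximum norm. If $\sigma$ is a distribution on $S$ and $j\in S_p$, then $\sigma(j)$ is the probability that $p$ plays $j$.

Let $Q=\bigcup_p(S_p\times S_p)$. For $i,j\in S_p$, define $w_{ij}(\pi)\in[-2,2]^S$ by
$$w_{ij}(\pi)(s)=\pi_p(i,s_{-p})-\pi_p(j,s_{-p}).$$
This vector is linear in $\pi$, and $w_{ij}(\pi)\cdot\sigma$ is the expected gain from playing $i$ instead of $j$. The strategy $j$ is a *best reply to $\sigma$ in $\pi$* if $w_{ij}(\pi)\cdot\sigma\le0$ for all $i\in S_p$. A *Nash equilibrium* of $\pi$ is a product distribution $\sigma$ such that every $j$ with $\sigma(j)>0$ is a best reply to $\sigma$ in $\pi$.

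**2.2 Definitions:** Let $\sigma^\circ$ be a Nash equilibrium of $\pi^\circ$. Put $T_p=\{j\in S_p:\sigma^\circ(j)>0\}$ and fix $j_p\in T_p$. Let $h$ be the polynomial map of $\prod_p\mathbb R^{S_p}$ into itself whose coordinates at $z$ are, for each $p$,
$$\sum_{s_{-p}}\big[\pi^\circ_p(i,s_{-p})-\pi^\circ_p(j_p,s_{-p})\big]\prod_{q\ne p}z(s_q)\qquad(i\in T_p\setminus\{j_p\}),$$
$$z(i)\quad(i\in S_p\setminus T_p),\qquad\text{and}\qquad 1-\sum_{i\in S_p}z(i).$$
We evaluate $h$ at a product distribution $\sigma$ by substituting its marginals. The three kinds of coordinate then equal $w_{ij_p}(\pi^\circ)\cdot\sigma$, $\sigma(i)$ and $0$. Following Jordan, we call $\sigma^\circ$ *regular* if

a) $Dh(\sigma^\circ)$ is nonsingular; and

b) $w_{ji}(\pi^\circ)\cdot\sigma^\circ>0$ for all $p$, all $j\in T_p$ and all $i\in S_p\setminus T_p$.

**2.3 Remarks:** Condition (a) is used only to obtain a constant $c\ge1$ such that
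$$\|\sigma-\sigma^\circ\|\le c\,\|h(\sigma)\|_\infty\quad\text{for all product distributions $\sigma$ near $\sigma^\circ$.}\tag{1}$$
Since $h(\sigma^\circ)=0$, the first-order expansion of $h$ gives such a bound for the distance between the marginals. The $\ell^1$ distance between two product distributions is at most the sum of the distances between their marginals, so (1) follows.

## 3. The Main Result

**3.1 Definitions:** Let $\mu=\mu_1\times\dots\times\mu_n$, where each $\mu_p$ is a Borel probability measure on $B$. We say that $\mu$ is *$\alpha$-uniform* if $m/\alpha\le\mu_p\le\alpha m$ for every $p$, where $m$ is Lebesgue measure on $B$. Jordan's hypothesis "$\mu_p\sim m$ for each $p$" says that this holds for some $\alpha>0$.

Give $S^\infty$ the product topology. A path $s^\infty=(s_1,s_2,\dots)$ has initial segments $s^t$, with $s^0$ empty, and $s_{p,t}$ denotes the strategy of $p$ in period $t$. Let $\varphi$ be a Borel probability measure on $G\times S^\infty$. If $(\pi,s^\infty)\in\operatorname{supp}\varphi$, then every $s^t$ has positive probability, because cylinder sets are open. The *expectation* $\varphi(\cdot|s^t)$ is the conditional distribution of the next strategy profile.

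**3.2 Bayesian Strategy Processes:** The measure $\varphi$ is a *Bayesian strategy process* (BSP) for $\mu$ if

i) its marginal on $G$ is $\mu$;

ii) whenever $(\pi,s^\infty)\in\operatorname{supp}\varphi$, the strategy $s_{p,t+1}$ is a best reply to $\varphi(\cdot|s^t)$ in $\pi$, for all $p$ and all $t\ge0$; and

iii) $\varphi(\cdot|s^t)$ is a product distribution whenever $\varphi(s^t)>0$.

Jordan states (ii) for the supports of marginals of $\varphi$. By compactness these are the projections of $\operatorname{supp}\varphi$, so the two formulations agree.

**3.3 Definitions:** Fix a BSP $\varphi$ and a point $(\pi^\circ,s^\infty)\in\operatorname{supp}\varphi$, and write $\sigma_t=\varphi(\cdot|s^t)$. Let
$$C_t=\{\pi\in G:\ s_{p,\tau+1}\text{ is a best reply to $\sigma_\tau$ in $\pi$ for all $p$ and all }\tau<t\},$$
$$C_t^j=\{\pi\in C_t:\ j\text{ is a best reply to $\sigma_t$ in }\pi\}.$$
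The sets $C_t$ are compact, convex and decreasing, and by 3.2(ii) they all contain $\pi^\circ$. Define the *largest regret*
$$\delta_t=\max\{w_{ij}(\pi)\cdot\sigma_t:\ \pi\in C_t,\ 1\le p\le n,\ i\in S_p,\ j=s_{p,t+1}\}.$$
Taking $i=j$ shows that $\delta_t\ge0$. The following form of Bayes' rule is essentially Proposition 3.5 of Jordan (1990).

**3.4 Proposition:** *If $\mu$ is $\alpha$-uniform, then $\mu(C_t)>0$ and $\sigma_t(j)=\mu(C_t^j)/\mu(C_t)$ for every $t$ and every strategy $j$.*

**Proof:** For $i\ne j$ and any distribution $\sigma$, the linear functional $\pi\mapsto w_{ij}(\pi)\cdot\sigma$ is nonzero. So in $\mu$-almost every game, each player has a unique best reply to each of $\sigma_0,\dots,\sigma_t$. Let $\pi$ be such a game and let $(\pi,r^\infty)\in\operatorname{supp}\varphi$. By 3.2(ii) and induction on the period, $r^t=s^t$ if and only if $\pi\in C_t$. In that case, for $j\in S_p$, we have $r_{p,t+1}=j$ if and only if $\pi\in C_t^j$. By 3.2(i), it follows that $\mu(C_t)=\varphi(s^t)>0$ and $\mu(C^j_t)=\varphi(s^t)\sigma_t(j)$. ∎

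**3.5 Theorem:** *Let $\varphi$ be a BSP for an $\alpha$-uniform prior $\mu$, and let $(\pi^\circ,s^\infty)\in\operatorname{supp}\varphi$. Let $t(1)<t(2)<\cdots$ be periods along which $\varphi(\cdot|s^{t(u)})$ converges to a regular Nash equilibrium $\sigma^\circ$ of $\pi^\circ$. Then, for some $k>0$ and $K>0$,*
$$\|\varphi(\cdot|s^{t(u)})-\sigma^\circ\|<K(1+k)^{-u}\qquad\text{for all }u.$$
*The constant $k$ can be chosen to depend only on the strategy sets, $\alpha$, $\pi^\circ$ and $\sigma^\circ$.*

**3.6 Remarks:** The idea can be seen in one dimension. Suppose that an interval containing an unknown number is repeatedly cut into two pieces of comparable length, one of which is discarded. Let $\delta_t$ be the length discarded in period $t$, and sort the periods according to which endpoint moves. In each of the two classes, the $\delta_t$ are successive displacements of one endpoint, so their sum telescopes. The total length still to be discarded is therefore at most the current length, which is at most a constant times $\delta_t$.

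In a game, a cut need not shorten $C_t$ in any prescribed direction, but the bound on the total survives. The games attaining the largest regret play the part of the endpoints, and the two classes become finitely many.

**Proof of the Theorem:** Let $\beta=\alpha^{2n}d$.

*Step 1: An inequality valid in every period.* We show that
$$\sigma_t(j)\,\big(w_{ij}(\pi)\cdot\sigma_t\big)\le\beta\delta_t\qquad\text{for all }\pi\in C_t\text{ and }(i,j)\in Q.\tag{2}$$
Let $i,j\in S_p$, let $a=s_{p,t+1}$, and consider the affine function $g(\pi)=\delta_t-w_{ja}(\pi)\cdot\sigma_t$. By the definition of $\delta_t$ and the identity $w_{ij}=w_{ia}-w_{ja}$, every $\pi\in C_t$ satisfies
$$g(\pi)\ge0\qquad\text{and}\qquad g(\pi)\ge w_{ij}(\pi)\cdot\sigma_t .$$
On $C_t^j$ the strategy $j$ is at least as good as $a$, so $g\le\delta_t$ there. The density of $\mu$ lies between $\alpha^{-n}$ and $\alpha^n$. Hence Proposition 3.4 and Lemma A.1 give
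$$\sigma_t(j)\,g(\pi)\le\alpha^{2n}\,\frac{\operatorname{vol}(C_t^j)}{\operatorname{vol}(C_t)}\,g(\pi)\le\beta\delta_t,$$
which proves (2).

*Step 2: The largest regret bounds the error.* By 2.2(b), there is a $\gamma>0$ such that the inequalities
$$\sigma(j)>\gamma\quad(j\in T_p),\qquad w_{ji}(\pi^\circ)\cdot\sigma>\gamma\quad(j\in T_p,\ i\in S_p\setminus T_p)$$
hold for all $p$ at $\sigma=\sigma^\circ$. Dropping finitely many terms of the subsequence affects only $K$, so we may assume that these inequalities and (1) hold at every $\sigma_{t(u)}$.

Let $t=t(u)$. Since $s_{p,t+1}$ is a best reply to $\sigma_t$ in $\pi^\circ$, it belongs to $T_p$. By (2),
$$w_{ij}(\pi)\cdot\sigma_t\le(\beta/\gamma)\,\delta_t\qquad\text{for all }\pi\in C_t,\ i\in S_p,\ j\in T_p.\tag{3}$$
For $i\in T_p$, apply (3) at $\pi^\circ$ to the pairs $(i,j_p)$ and $(j_p,i)$. This gives $|w_{ij_p}(\pi^\circ)\cdot\sigma_t|\le(\beta/\gamma)\delta_t$. For $i\in S_p\setminus T_p$, apply (2) at $\pi^\circ$ to the pair $(j_p,i)$. This gives $\sigma_t(i)\le(\beta/\gamma)\delta_t$. Thus $\|h(\sigma_t)\|_\infty\le(\beta/\gamma)\delta_t$, and (1) yields
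$$\|\sigma_t-\sigma^\circ\|\le A\delta_t,\qquad\text{where }A=c\beta/\gamma\ge\beta/\gamma.\tag{4}$$

*Step 3: Telescoping.* For each $u$, choose a game $\pi^u\in C_{t(u)}$ and a pair $\lambda_u=(i,j)$ attaining the maximum that defines $\delta_{t(u)}$. Put $w^u=w_{ij}(\pi^u)$, $x_u=\sigma_{t(u)}$ and $x=\sigma^\circ$, so that $w^u\cdot x_u=\delta_{t(u)}$. We check the three hypotheses of Lemma A.2.

Hypothesis (i) is (4). If $v\ge u$, then $\pi^v\in C_{t(u)}$, and the second entry of $\lambda_v$ lies in some $T_p$. So (3) gives hypothesis (ii). If $v>u$ and $\lambda_v=\lambda_u=(i,j)$, then $j$ was played in period $t(u)+1$, and $\pi^v\in C_{t(u)+1}$. So $j$ is a best reply to $x_u$ in $\pi^v$, which gives hypothesis (iii).

Lemma A.2 now yields the required bound. The assertion about $k$ holds because $c$ and $\gamma$ depend only on $\pi^\circ$ and $\sigma^\circ$. ∎

## Appendix

The two lemmas below do not involve games. The first is a variant of the volume comparison in Jordan (1990, Lemma A.2), and its proof is the dilation argument familiar from cutting-plane methods.

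**A.1 Lemma:** *Let $C\subset\mathbb R^d$ be compact and convex, let $g$ be affine and nonnegative on $C$, and let $\delta\ge0$. If $g\le\delta$ on a Borel set $E\subset C$, then*
$$g(\pi)\operatorname{vol}(E)\le d\,\delta\operatorname{vol}(C)\qquad\text{for every }\pi\in C.$$

**Proof:** This is clear if $g(\pi)\le\delta$. Otherwise take $\theta$ with $\delta/g(\pi)<\theta<1$. The set $\theta\pi+(1-\theta)C$ lies in $C$. It misses $E$, because $g\ge\theta g(\pi)>\delta$ on it. Therefore
$$\operatorname{vol}(E)\le\big[1-(1-\theta)^d\big]\operatorname{vol}(C)\le d\,\theta\operatorname{vol}(C).$$
Let $\theta$ decrease to $\delta/g(\pi)$. ∎

**A.2 Lemma:** *Let $S$ and $Q$ be finite sets and let $A>0$. Suppose that $x_u\to x$ in $\mathbb R^S$, that $w^u\in[-2,2]^S$, and that $\lambda_u\in Q$. Put $\varepsilon_u=w^u\cdot x_u$, and assume that for every $u$,*

*i) $\|x_u-x\|\le A\varepsilon_u$;*

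*ii) $w^v\cdot x_u\le A\varepsilon_u$ for all $v\ge u$; and*

*iii) $w^v\cdot x_u\le0$ for all $v>u$ with $\lambda_v=\lambda_u$.*

*Then there are $K>0$ and $k>0$, with $k$ depending only on $A$, $\#S$ and $\#Q$, such that $\|x_u-x\|<K(1+k)^{-u}$ for all $u$.*

**Proof:** By (i), $\varepsilon_u\ge0$. Partition $[-2,2]^S$ into finitely many cells of diameter at most $1/(2A)$ in the maximum norm. Place $u$ and $v$ in the same class if $\lambda_u=\lambda_v$ and $w^u,w^v$ lie in the same cell. There are at most $N$ classes, where $N$ is $\#Q$ times the number of cells.

Put $y_u=w^u\cdot x$. If $u<v$ are in the same class, then (iii) and (i) give
$$y_u-y_v=(w^u-w^v)\cdot x_u-(w^u-w^v)\cdot(x_u-x)\ \ge\ \varepsilon_u-\frac{A\varepsilon_u}{2A}=\frac{\varepsilon_u}{2}.\tag{5}$$
For any $v\ge u$, whatever their classes, $\varepsilon_v\ge0$, (ii) and (i) give
$$-2\|x_v-x\|\ \le\ y_v\ \le\ w^v\cdot x_u+2\|x_u-x\|\ \le\ 3A\varepsilon_u.\tag{6}$$

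Choose $u_0$ larger than every member of every finite class, and let $u\ge u_0$. Given an infinite class, list its members that are at least $u$ as $v_1<v_2<\cdots$. By (5) and (6),
$$\sum_{l<L}\varepsilon_{v_l}\le2\,(y_{v_1}-y_{v_L})\le6A\varepsilon_u+4\|x_{v_L}-x\|.$$
Letting $L\to\infty$ and adding over the classes, we obtain
$$R_u:=\sum_{v\ge u}\varepsilon_v\le6AN\varepsilon_u .$$
With $k=1/(6AN)$, it follows that
$$R_{u+1}=R_u-\varepsilon_u\le(1-k)R_u\le R_u/(1+k).$$
Hence $\|x_u-x\|\le AR_u\le AR_{u_0}(1+k)^{u_0-u}$ for all $u\ge u_0$. A sufficiently large $K$ covers the finitely many earlier terms as well. ∎
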